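# A 2d-DERIVATIVE LOWER BOUND FOR NEW ELLIPTICAL CLOSURES OF POLYNOMIAL GRADIENT ENERGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent rigidity theorem shows that a regular radial location–scatter family solves the Wasserstein proximal step of an energy $\int\Phi(\rho)$ exactly only if it is Gaussian or q-Gaussian. We determine how far this conclusion extends when the energy depends on derivatives of the density. Our main result is a lower bound in $\mathbb R^d$. Suppose the integrand is polynomial in those derivatives, a boundary integrability condition holds, and the energy is nonconstant on the family. Then any other smooth decreasing generator requires a term with at least $2d$ derivatives in total. The bound needs only first-order tangency, and for tangency a Monge–Ampère energy attains it in every dimension. For $d\ge2$ we also classify, without convexity or polynomial assumptions, the tangent integrands $\Phi(\rho,\nabla\rho)$ that are smooth for $\nabla\rho\ne0$. Apart from exceptions that fail at the free boundary, they combine a power or Shannon entropy with its generalized Fisher information. Second derivatives break this rigidity: an affine surface area energy on quasi-concave densities is exact at every step size for an explicit unbounded generator.

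## 1 INTRODUCTION

The Wasserstein proximal step of an energy $\mathcal F$ minimizes
$$\mathcal F(\mu)+\frac1{2\tau}W_2^2(\mu,\nu)\qquad\text{over }\mu\in\mathcal P_2(\mathbb R^d).$$
Anonymous (2026), called the source paper below, studies when this problem reduces without loss to an update of a mean and a covariance. Its Theorem 3 treats strictly convex energies $\int\Phi(\rho)$ with a quadratic potential. Under regularity assumptions, only Gaussian and q-Gaussian families can occur.

Fisher information, thin-film energies and higher gradient expansions lie outside that class. The source argument compares isotropic rescalings of one profile, and this is no longer enough once derivatives appear. For example, $\int|\nabla\rho|^2/\rho$ and $\int\rho^{1+2/d}$ scale identically. This leads to the following question.

> *How many derivatives must a local energy contain before a new elliptical family can be exact?*

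**Main contributions.**

- **Polynomial energies need $2d$ derivatives.** Below this number, an energy that is nonconstant on the family and satisfies Assumption 1 can be tangent only to a Gaussian or q-Gaussian family (Theorem 1).
- **The number $2d$ is sharp for tangency.** A Hessian determinant gives a new tangent family in every dimension. For $d=1$ the energy is strictly convex and the family is exact (Theorem 2).
- **First-order energies are rigid for $d\ge2$.** Theorem 3 classifies the tangent integrands $\Phi(\rho,\nabla\rho)$ that are smooth away from $\nabla\rho=0$.
- **Second-order energies are not.** For every $d\ge2$, Theorem 4 gives an explicit exact pair. Its energy is nonpolynomial and finite only on quasi-concave densities, and its generator is unbounded.

**Relation to prior work.** The exactness criterion and the derivative-free classification come from the source paper. Its transport half is the inequality of Gelbrich (1990). A Gaussian version of the criterion, due to Lavenant, appears in Peyré (2025).

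Several forward examples with derivatives are known. Generalized Fisher informations have Barenblatt solutions (Denzler and McCann, 2008; Matthes et al., 2009) and q-Gaussian extremizers (Lutwak et al., 2005; Bercher, 2012). The minimizer of $\int|\Delta\rho|^2$ at identity covariance is a q-Gaussian (Terrell, 1990). Gaussians are invariant under a sixth-order quantum diffusion (Matthes and Rott, 2021). These works start from a given energy, whereas Theorems 1 and 3 are converses over classes of energies.

Adding two energies of equal homogeneity is a familiar source of scaling solutions (Pitaevskii and Rosch, 1997). Theorem 2 applies that idea to the full linear group. Theorem 4 rests on the classical affine isoperimetric inequality.

## 2 LOCAL ENERGIES AND TANGENCY

Write $s=|x|^2/2$. A *generator* is a function $g$ that is smooth, positive and satisfies $g'<0$ on an interval $(0,s_*)$, with $s_*\le\infty$. It tends to $0$ at $s_*$ and vanishes beyond it. We require $q(x)=g(s)$ to be a probability density with finite second moment. Its family is
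$$\mathcal Q_g=\{\,|\det B|\,q(B(\cdot-x_0)) : B\in GL_d(\mathbb R),\ x_0\in\mathbb R^d\,\}.$$
The *regular set* of a member is its positivity set with the center removed.

We call $g$ *classical of index $m$* if, for some $b,C>0$,
$$g(s)=Ce^{-bs}\quad(m=1),\qquad g(s)=C\,[1-(m-1)bs]_+^{1/(m-1)}\quad(m\neq1).$$
These are the Gaussian and q-Gaussian generators. A generator is classical exactly when $g/g'$ is affine, because the remaining solutions of that equation are nonintegrable powers of $s$. Put $\Phi_1(t)=t\log t$ and $\Phi_m(t)=t^m/(m-1)$.

An energy $F$ *has Lagrangian* $\Phi$ if
$$F(\rho)=\int_{\{\rho>0\}}\Phi(\rho,\nabla\rho,\nabla^2\rho,\dots)\,dx\tag{1}$$
holds, with absolute convergence, for each density $\rho=\bar q+\varepsilon\eta$. Here $\bar q\in\mathcal Q_g$, the function $\eta$ is smooth and compactly supported in the regular set, and $|\varepsilon|$ is small depending on $\eta$. The integrand must be smooth near the values at which it is evaluated. Energies are $+\infty$ on singular laws. We denote the Euler–Lagrange expression by
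$$E[\Phi]=\sum_\alpha(-\partial)^\alpha\frac{\partial\Phi}{\partial\rho_\alpha}.$$

**Definition 1 (Exactness and tangency).** The family $\mathcal Q_g$ is *exact* for $F$ if every member minimizes $F$ among laws with its mean and covariance. The Lagrangian $\Phi$ is *tangent* to $\mathcal Q_g$ if, for every member $\bar q$, the function $E[\Phi](\bar q)$ is a polynomial of degree at most two on the regular set.

By Theorem 1 of the source paper and Gelbrich's inequality, the first property is equivalent to all-step fiberwise exactness for $F+\int V\rho$ with $V$ quadratic. The second says that the Wasserstein gradient $\nabla E[\Phi]$ is affine. In the terminology of that paper, the solvability defect vanishes at every member.

**Lemma 1.** *Exactness implies tangency.*

*Proof.* If $\eta$ is orthogonal to all polynomials of degree at most two, then $\bar q+\varepsilon\eta$ has the mean and covariance of $\bar q$. Minimality gives $\int E[\Phi](\bar q)\,\eta=0$. A function that annihilates all such $\eta$ is itself a polynomial of degree at most two. ∎

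## 3 MAIN LOWER BOUND: THE THRESHOLD IS 2d

**Definition 2 (Weight).** A *gradient polynomial* is a finite sum
$$\Phi=a_0(\rho)+\sum_{i\ge1}a_i(\rho)\,M_i,\qquad a_i\in C^\infty((0,\infty)),$$
where $M_i$ is a product of partial derivatives of $\log\rho$ containing $w_i\ge1$ derivatives in total. Its *weight* is $w=\max_iw_i$, or $0$ if the sum is empty.

Using derivatives of $\rho$ instead gives the same class. Fisher information has weight $2$, and $|\Delta\rho|^2$ has weight $4$. No convexity or isotropy is required.

**Assumption 1 (Boundary integrability).** *The generator is smooth at $s=0$, and $a_0(0+)=0$. With $\Lambda=\sum_{j=1}^{w+1}|\nabla^j\log q|^{1/j}$, for all $c>0$ and $i\ge1$,*
$$\int_{\{q>0\}}\big(|a_i(cq)|+q\,|a_i'(cq)|\big)\,\Lambda^{w_i}\,\big(1+(1+|x|)\Lambda\big)\,dx<\infty.\tag{2}$$

Condition (2) justifies integration by parts up to the edge of the support. It holds for Gaussians whenever the $a_i$ are positive powers. It also holds for the generalized Fisher informations with their compactly supported q-Gaussians, and for $|\Delta\rho|^2$ with $g\propto(1-s)_+^3$.

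**Theorem 1 (Derivative lower bound).** *Let $F$ have as its Lagrangian a gradient polynomial $\Phi$ of weight $w$, and let Assumption 1 hold. Suppose that $\Phi$ is tangent to $\mathcal Q_g$ and that $F$ is not constant on $\mathcal Q_g$. If $g$ is not classical, then*
$$w\ge2d.$$
*In particular, the bound holds when tangency is replaced by exactness.*

**Why the threshold is $2d$.** The amplitude and shape of $c\,q(Bx)$ are linked by the unit-mass relation $(\det B)^2=c^2$, which has degree $2d$ in $B$. A polynomial identity of lower degree that holds under this relation holds for all $B$, including singular matrices. At a singular $B$ the energy acts separately on parallel hyperplanes. Two integral identities on those hyperplanes then force a first-order equation for the one-dimensional marginal of $q$. The proof is in Appendix A.2.

The nonconstancy hypothesis cannot be dropped. For $j>(d+2)/4$, the nonnegative integrand $\rho^{1+2/j}|\nabla^5\rho^{-1/j}|^2$ vanishes on the family with $g\propto(1+s+s^2)^{-j}$. It has weight $10$ in every dimension, but it contributes nothing to the reduced step.

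**Theorem 2 (The bound is attained).** *For every $d\ge1$ there are $\gamma>0$ and a compactly supported, nonclassical generator $g$ such that*
$$\Phi=\rho^2\det(-\nabla^2\log\rho)+\gamma\rho^4\tag{3}$$
*is tangent to $\mathcal Q_g$. This Lagrangian has weight $2d$ and satisfies Assumption 1. The member with covariance $\Sigma$ has energy $C/\det\Sigma$, with $C>0$.*

*For $d=1$, (3) is a Lagrangian of the strictly convex energy $\int(2\rho'^2+\gamma\rho^4)$ on $H^1(\mathbb R)$, and $\mathcal Q_g$ is exact for that energy.*

## 4 BEYOND POLYNOMIALS: RIGIDITY ENDS AT SECOND ORDER

A general integrand has no weight, so we count the order of its highest derivative. We call $b_0+b_1\rho+e(\rho)\cdot\nabla\rho$ a *null* Lagrangian, since its Euler–Lagrange expression is constant.

**Theorem 3 (First-order classification).** *Let $d\ge2$. Let $\Phi(t,p)$ be smooth on $(0,\infty)\times(\mathbb R^d\setminus\{0\})$, not null, and tangent to $\mathcal Q_g$. Up to a null Lagrangian, one of the following holds.*

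1. *The generator is classical of some index $m$, and for some $a\in\mathbb R$ and some symmetric matrix $K$,*
$$\Phi=a\,\Phi_m(\rho)+\rho^{2m-3}\,\nabla\rho^\top K\,\nabla\rho .\tag{4}$$
2. *On its support, $g$ is a polynomial of degree at most two with a simple zero at $s_*$. Moreover $\Phi$ is a polynomial in $(t,p)$, and $\Phi(0,\cdot)$ is not affine.*

*Suppose also that $\mathcal Q_g$ is exact for an energy with Lagrangian $\Phi$, and that (1) holds for all compactly supported Lipschitz densities for which the integral converges. Then case 2 does not occur.*

The theorem covers total variation and the integrands $\rho^a|\nabla\rho|^r$. It does not use Assumption 1, and it allows unbounded generators.

For $m\ge1$, $a\ge0$ and $K\succeq0$, the pairs in case 1 are exact by the usual Cramér–Rao argument. Put $Y_\rho=\rho^{m-2}\nabla\rho$. A centered member has $Y=-Mx$ with $M\succ0$, and completing the square gives
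$$\int\rho\,Y_\rho^\top KY_\rho\ \ge\ \frac2m\operatorname{tr}(KM)\int\rho^m-\int\rho\,x^\top MKMx .$$
That member attains equality and minimizes the right side on its fiber.

For the second-order example, let $\operatorname{as}(K)=\int_{\partial K}\kappa^{1/(d+1)}$ be the affine surface area of a convex body, where $\kappa$ is the Gauss curvature. Set $\operatorname{as}(K)=0$ if $K$ has empty interior. For densities with convex superlevel sets, define
$$F_\theta(\rho)=-\int_0^\infty t^{-\theta}\operatorname{as}(\{\rho>t\})\,dt,$$
and let $F_\theta=+\infty$ otherwise.

**Theorem 4 (An exact second-order closure).** *Let $d\ge2$ and*
$$\frac2{d+1}<\theta<\frac{4d+2}{(d+1)(d+2)}.$$
*The family generated by the nonclassical density*
$$q(x)\propto\Big(|x|^{2d/(d+1)}\,(1+|x|^2)\Big)^{-1/\theta}\tag{5}$$
*is exact for $F_\theta$, and each member is the unique minimizer on its fiber. The energy has the second-order Lagrangian*
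$$-\rho^{-\theta}\Big(\nabla\rho^\top\operatorname{cof}(-\nabla^2\rho)\,\nabla\rho\Big)^{1/(d+1)}.$$
*On the family it equals $-C(\det\Sigma)^{\theta/2-1/(d+1)}$, with $C>0$.*

## 5 WHAT THE THRESHOLDS DO AND DO NOT SAY

| Result | Energy class | Dimension | Conclusion |
|---|---|---|---|
| Thm. 1 | polynomial, weight $<2d$, nonconstant, Assumption 1 | all $d$ | tangency forces a classical generator |
| Thm. 2 | polynomial, weight $2d$ | all $d$ | a new tangent family, exact if $d=1$ |
| Thm. 3 | first order, defined on Lipschitz densities | $d\ge2$ | exactness forces (4) or a null Lagrangian |
| Thm. 4 | second order, quasi-concave domain | $d\ge2$ | a new exact family |

Table 1: **Two rigidity results and the examples that limit them.**

The two thresholds measure different things. The smallest *order* at which a new exact family appears is one on the line and two in higher dimensions. The smallest polynomial *weight* at which a new tangent family with nonconstant energy appears is $2d$, under Assumption 1. For gradient expansions of any fixed weight, the generator rigidity of the source paper therefore holds in all sufficiently high dimensions.

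## 6 CONCLUSION

In dimension at least two, Gaussian and q-Gaussian rigidity extends well beyond derivative-free energies. The extension comes from anisotropic changes of covariance. It ends when the Lagrangian can express a differential invariant of the volume-preserving linear group, such as the Hessian determinant or the affine surface area density.

## LIMITATIONS

For $d\ge2$, Theorem 2 proves tangency only. We do not determine the least weight of a polynomial energy that is nonconstant and *exact* on a new family, nor whether such an energy exists. Theorem 4 is exact, but its energy has a restricted domain and its generator is unbounded. All results concern decreasing radial generators.

## A COMPLETE PROOFS

Throughout, "quadratic" means a polynomial of degree at most two.

### A.1 Two lemmas

The first lemma is a form of the scaling argument in the source paper.

**Lemma 2.** *Let $h$ be smooth and nonconstant on $(0,\infty)$, and suppose $h(cg(s))$ is affine in $s$ for every $c>0$. Then $g$ is classical of some index $m$, and $h\in\operatorname{span}\{1,\Phi_m'\}$.*

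*Proof.* Choose $c$ for which the constant slope $c\,h'(cg)g'$ is nonzero. Differentiation in $c$ shows that $h'(cg)g$ is affine in $s$. Dividing, $g/g'$ is affine. For a classical generator, $\Phi_m'(cg)$ is affine and nonconstant. Hence $h\in\operatorname{span}\{1,\Phi_m'\}$ on each interval $(0,cg(0))$, and so on $(0,\infty)$. ∎

**Lemma 3.** *Let $P$ be a polynomial of degree less than $2d$ on $\mathbb R^{d\times d}$. Each of the following conditions implies $P=0$.*

*(a) For some $c>0$, $P$ vanishes whenever $|\det B|=c$.*

*(b) $P$ vanishes on singular matrices, and $P(OB)=P(B)$ for all orthogonal $O$.*

*Proof.* (a) Fix $B_0$ with $\det B_0=c$. The polynomial $t\mapsto P(B_0\operatorname{diag}(t))$ vanishes on the group $\{|t_1\cdots t_d|=1\}$. Two monomials agree on this group only if their exponents differ by an even multiple of $(1,\dots,1)$. Monomials of degree less than $2d$ are therefore distinct characters, so they are linearly independent on the group. The polynomial in $t$ is thus zero, and $P(\lambda B_0)=0$ for all $\lambda$. Hence $P$ vanishes on the open set $\{\det B>0\}$.

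(b) The polynomial $t\mapsto P(\operatorname{diag}(t)B)$ is even in each $t_i$ and vanishes when any $t_i=0$. It is therefore divisible by $(t_1\cdots t_d)^2$. By the degree bound it is zero. ∎

### A.2 Proof of Theorem 1

Assume $w<2d$. We show that $g$ is classical.

**Step 1: removing the mass constraint.** For $c>0$ and any matrix $B$, let $\Phi^{c,B}$ be obtained from $\Phi$ by replacing $\rho$ with $c\rho$ and $\nabla$ with $B^\top\nabla$. For invertible $B$,
$$E[\Phi^{c,B}](q)(Bx)=c\,E[\Phi]\big(c\,q(B\,\cdot)\big)(x).$$
Tangency gives $\nabla^3E[\Phi^{c,B}](q)=0$ whenever $|\det B|=c$. At fixed $c$ and $x$, each entry of this tensor is a polynomial in $B$ of degree at most $w$. By Lemma 3(a), it vanishes for every $B$.

Write $\Phi^{c,B}=\sum_k\Phi_k^{c,B}$, where the $k$th part contains exactly $k$ derivatives and is homogeneous of degree $k$ in $B$. Separating degrees gives
$$E[\Phi_k^{c,B}](q)\ \text{ is quadratic on }\{q>0\}\quad\text{for all }k,\ c,\ B.\tag{6}$$

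**Step 2: choosing a singular matrix.** Let $P_{k,c}(B)=\int_{\{q>0\}}\Phi_k^{c,B}(q)$. For $k\ge1$ this is finite by (2). It is a homogeneous polynomial of degree $k$, and $P_{k,c}(OB)=P_{k,c}(B)$ because $q$ is radial. The member with $|\det B|=c$ has energy $c^{-1}\sum_kP_{k,c}(B)$.

Suppose first that $P_{k,c}\equiv0$ for all $k\ge1$ and all $c$. Then $F=\int a_0(\rho)$ on the family. Since $F$ is nonconstant and $a_0(0+)=0$, the derivative $a_0'$ is nonconstant. By (6) with $k=0$, the function $a_0'(cg(s))$ is affine in $s$. Lemma 2 finishes this case.

Otherwise fix $k\ge1$ and $c$ with $P_{k,c}\not\equiv0$. Taking $O=-I$ shows that $k$ is even, so $d\ge2$. By Lemma 3(b) there is a singular $B$ with $P_{k,c}(B)\ne0$. After multiplying on the left by an orthogonal matrix, we may assume that the last row of $B$ is zero.

Put $L=\Phi_k^{c,B}$ and $n=d-1$, and write $x=(y,t)\in\mathbb R^n\times\mathbb R$. Then $L$ contains no $t$-derivatives. Extend $L(q)$ by zero outside $\{q>0\}$. The function
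$$f(t)=\int L(q)(y,t)\,dy$$
is integrable and has nonzero integral.

**Step 3: two identities on hyperplanes.** By (6), $E=E[L](q)$ is quadratic. It is even, because $q$ and $k$ are even. Thus
$$E=e(t)+t\,\ell\cdot y+y^\top My,\qquad e(t)=\alpha+\beta t^2 .$$
Put $\Gamma=\operatorname{tr}M$, $\mu(t)=\int q\,dy$ and $v(t)=\int y_1^2\,q\,dy$. Monotonicity and the finite second moment give $\int(1+|x|^3)|\nabla q|<\infty$. Hence $\mu$ and $v$ are absolutely continuous. The relation $y_1\partial_tq=t\,\partial_1q$ gives $v'=-t\mu$.

Let $X$ be either $\partial_t$ or $y\cdot\nabla_y$. Let $\dot L_X$ be the linearization of $L$ at $q$ in the direction $Xq$. By translation invariance and homogeneity,
$$\dot L_{\partial_t}=\partial_t[L(q)],\qquad \dot L_{y\cdot\nabla_y}=y\cdot\nabla_y[L(q)]+kL(q).$$
We claim that for every $\zeta\in C_c^\infty(\mathbb R)$,
$$\int\zeta(t)\,\dot L_X=\int\zeta(t)\,E\,Xq,\qquad \int\zeta\,X[L(q)]=-\int L(q)\operatorname{div}(\zeta X).\tag{7}$$

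To prove this, take a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set $\chi_R=\chi(\log q+R)$. This cutoff has compact support in $\{q>0\}$. For every multi-index $J$ with $|J|\le w$, uniformly in $R$,
$$|\partial^J\chi_R|\le C\Lambda^{|J|},\qquad|\partial^J(\chi_R\,X\log q)|\le C\Lambda^{|J|}\big(1+(1+|x|)\Lambda\big).$$
Apply the definition of $E$ to the variation $\zeta\chi_RXq$. The factor $\zeta(t)$ passes through the linearization because $L$ has no $t$-derivatives. The linearization is dominated by a multiple of the sum of the integrands in (2), so letting $R\to\infty$ gives the first identity.

For the second identity, insert $\chi_R$ and integrate by parts. The error term $\zeta L(q)X\chi_R$ has the same dominating function and tends to zero pointwise. This proves (7).

For the two choices of $X$, (7) gives the following identities of distributions on $\mathbb R$:
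$$f'=e\mu'-\Gamma t\mu,\qquad (k-n)f=-n\,e\mu-(n+2)\Gamma v .$$
Differentiate the second and substitute the first:
$$k\,(\alpha+\beta t^2)\,\mu'(t)=\big[(k+2)\Gamma-2n\beta\big]\,t\,\mu(t).\tag{8}$$

**Step 4: solving for the generator.** If $\alpha=\beta=0$, then (8) gives $\Gamma=0$, and so $f'=0$. An integrable constant is zero, which contradicts $\int f\ne0$. Hence $e\not\equiv0$.

Since $\mu'<0$ almost everywhere on $0<t<\sqrt{2s_*}$, the bracket in (8) is nonzero. As a function of $s=t^2/2$, the marginal therefore has $\mu/(d\mu/ds)$ affine. It is bounded and tends to zero at $s_*$. So for some $b,\nu>0$ it is proportional to one of
$$e^{-bs},\qquad(1+bs)^{-\nu},\qquad(1-bs)_+^{\nu}.$$
In the last case $\nu>n/2$, because $\mu\le Cg(s)(s_*-s)^{n/2}$ and $g(s)\to0$.

Up to constants, these functions are the marginals of the classical generators
$$e^{-bs},\qquad(1+bs)^{-\nu-n/2},\qquad(1-bs)_+^{\nu-n/2}.$$
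One marginal determines the characteristic function of a radial law. Hence $g$ is classical. ∎

### A.3 Proof of Theorem 2

For the Lagrangian (3), $\Phi^{c,B}=c^4\Phi$ whenever $|\det B|=c$. It therefore suffices to verify tangency at $q$. The same identity shows that a member has energy $(\det B)^2F(q)$.

**The radial equation.** Put $U=-\log\rho$. The cofactor matrix of a Hessian is divergence free, so
$$E[\Phi]=\rho\Big(2(d+1)\det\nabla^2U-4\,\nabla U^\top\operatorname{cof}(\nabla^2U)\,\nabla U\Big)+4\gamma\rho^3 .$$
Write $\rho=u^{d+1}$ and $\kappa_d=2(d+1)\big(\tfrac{d+1}2\big)^d$. The determinant formula for a rank-one update turns this into
$$E[\Phi]=\kappa_d\,u^{1-d}\det\!\big(-\nabla^2(u^2)\big)+4\gamma u^{3d+3}.\tag{9}$$
For a function $f$ of $s$,
$$\det(-\nabla^2f)=\tfrac2d\,s^{1-d/2}\big(s^{d/2}(-f')^d\big)'.$$

Given $u$ on $[0,1]$ and $\varepsilon>0$, define
$$\omega=s^{d/2-1}u^{d-1},\qquad\psi=s+\varepsilon u^{3d+3},\qquad\alpha=\frac{\int_0^1\omega\psi}{\int_0^1\omega},\qquad H_u(s)=\int_0^s\omega\,(\alpha-\psi).$$
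We look for $u$ and $\lambda>0$ such that
$$s^{d/2}\big(-(u^2)'\big)^d=\lambda H_u .\tag{10}$$
With $\beta=2\kappa_d\lambda/d$ and $\gamma=\beta\varepsilon/4$, equations (9) and (10) give $E[\Phi]=\beta(\alpha-s)$. To normalize, divide $u^{d+1}$ by its mass $Z$ and replace $\gamma$ with $Z^2\gamma$. This only divides $E[\Phi]$ by $Z$.

**Existence.** For $0<\delta\le1\le b$, let $\mathcal K$ be the set of $b$-Lipschitz functions on $[0,1]$ with $u(1)=0$ and $\delta(1-s)\le u\le1$. It is a nonempty compact convex subset of $C[0,1]$. Take $\varepsilon=1/(2(3d+3)b)$, so that all difference quotients of $\psi$ lie in $[1/2,3/2]$. We have
$$H_u(s)=\frac1{\int_0^1\omega}\int_0^s\!\!\int_s^1\omega(\sigma)\,\omega(\sigma')\,\big(\psi(\sigma')-\psi(\sigma)\big)\,d\sigma'\,d\sigma .$$
Below, $c_d$ and $C_d$ denote positive constants that depend only on $d$. For a lower bound, use $\int\omega\le2/d$ and $\omega\ge\delta^{d-1}s^{d/2-1}(1-s)^{d-1}$. For an upper bound, use $H_u\le\frac32\min\{\int_0^s\omega,\int_s^1\omega\}$. The result is
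$$c_d\,\delta^{2d-2}(1-s)^d\ \le\ s^{-d/2}H_u(s)\ \le\ C_d\min\{1,\ b^{d-1}(1-s)^d\}.\tag{11}$$

Define
$$f_u(s)=\int_s^1\big(\sigma^{-d/2}H_u(\sigma)\big)^{1/d}\,d\sigma,\qquad Tu=\big(f_u/f_u(0)\big)^{1/2}.$$
Put $\vartheta=(d-1)/d$. By (11),
$$f_u\ge c_d\,\delta^{2\vartheta}(1-s)^2,\qquad f_u(0)\le C_d,\qquad|f_u'|\le C_d\,b^\vartheta(1-s).$$
Consequently
$$c_d\,\delta^{\vartheta}(1-s)\le Tu\le1,\qquad|(Tu)'|\le C_d\,\delta^{-2\vartheta}b^{\vartheta}.$$
Since $\vartheta<1$, choosing first $\delta$ small and then $b$ large gives $T\mathcal K\subset\mathcal K$. The map $T$ is continuous by dominated convergence. Schauder's theorem gives a fixed point. It solves (10) with $\lambda=f_u(0)^{-d}$, and it satisfies $u(0)=1$ and $u'<0$.

**Regularity.** On $[0,1)$ the function
$$s^{-d/2}H_u(s)=\int_0^1\big[u^{d-1}(\alpha-\psi)\big](s\sigma)\,\sigma^{d/2-1}\,d\sigma$$
is positive and at least as smooth as $u$. Bootstrapping in (10) gives $u\in C^\infty([0,1))$.

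Near $s=1$ we have $u\asymp1-s$ and $H_u\asymp(1-s)^d$. Suppose that $|u^{(i)}|\lesssim(1-s)^{1-i}$ for $i\le j$. The identity $H_u'=\omega(\alpha-\psi)$ gives $|H_u^{(i)}|\lesssim(1-s)^{d-i}$ for $i\le j+1$. Differentiating
$$u'=-\frac{(\lambda H_u)^{1/d}}{2u\sqrt s}$$
$j$ times gives the bound for $u^{(j+1)}$, so by induction it holds for all orders.

It follows that $\Lambda\lesssim(1-s)^{-1}$ and $q^2\Lambda^{2d+1}\lesssim1-s$. Assumption 1 therefore holds. In the variable $r=|x|$, integration by parts gives
$$\int q^2\det\nabla^2U=\frac2d\,|S^{d-1}|\int q^2\,U_r^{d+1}\,dr>0,$$
so $F(q)>0$.

**The generator is not classical.** We have $g\asymp(1-s)^{d+1}$, so a classical $g$ would force $u=1-s$. The first term in (9) would then equal $2^d\kappa_d(1-3s)$. Since $E[\Phi]$ is affine in $s$, the function $\gamma(1-s)^{3d+3}$ would be affine, which is false.

**Exactness for $d=1$.** Here (3) equals $2\rho'^2+\gamma\rho^4-(\rho\rho')'$, and $q'$ is Lipschitz on $\mathbb R$. Let $G=-4q''+4\gamma q^3$. On the support, $G$ equals the quadratic $P=\beta(\alpha-s)/Z$. Outside it, $G=0\ge P$, because $\alpha\le\psi(1)=1$. For any $H^1$ density $\rho$ with the moments of $q$, convexity gives
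$$F(\rho)-F(q)\ge\int G\,(\rho-q)\ge\int P\,(\rho-q)=0 .$$
Translation and scaling give the same conclusion on every fiber. ∎

### A.4 Proof of Theorem 3

Let $\mathcal W$ be the vector space of first-order Lagrangians tangent to $\mathcal Q_g$. It is closed under locally smooth limits. The family is invariant under $SL_d(\mathbb R)$, so $\Phi(t,Sp)\in\mathcal W$ for every $S\in SL_d(\mathbb R)$.

**Step 1: $\Phi$ is a polynomial of degree at most four in $p$.** Differentiate $\Phi(t,p+\varepsilon p_2e_1)$ five times at $\varepsilon=0$. This shows that $\Psi=p_2^5\,\partial_{p_1}^5\Phi$ lies in $\mathcal W$.

Let $\rho$ be a centered radial member. Near a regular point of the hyperplane $\{x_2=0\}$, the derivative $\rho_2$ is a nonvanishing multiple of $x_2$, and $\rho_{22}\ne0$. Moreover,
$$E[\Psi](\rho)=-20\,\rho_2^3\,\rho_{22}\;\partial_{p_1}^5\Phi(\rho,\nabla\rho)+O(x_2^4).$$
A quadratic that vanishes to third order on a piece of a hyperplane is zero. Hence $\partial_{p_1}^5\Phi(\rho,\nabla\rho)=0$ at all regular points with $x_2=0$. The same holds for each $\Phi(t,Sp)$. By varying the scale of the member, $\rho$ takes every positive value.

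If $d\ge3$, take $x$ on the third axis. As $S$ varies, we obtain $(\xi\cdot\nabla_p)^5\Phi(t,p)=0$ for all linearly independent $\xi$ and $p$. Thus all fifth $p$-derivatives vanish on the connected set $p\neq0$, which proves the claim.

If $d=2$, take $x$ on the first axis. The fifth radial derivative in $p$ then vanishes. So $\Phi=\sum_{k=0}^4\Phi^{(k)}$, with $\Phi^{(k)}$ positively homogeneous of degree $k$ in $p$. The operators
$$X=p_1\partial_{p_2},\qquad Y=p_2\partial_{p_1},\qquad H=p_1\partial_{p_1}-p_2\partial_{p_2}$$
preserve $\mathcal W$. The operator $H^2+2XY+2YX$ multiplies $\Phi^{(k)}$ by $k(k+2)$. These eigenvalues are distinct, so each $\Phi^{(k)}$ lies in $\mathcal W$.

Write $z=p_1+ip_2=|p|e^{i\varphi}$. Averaging over rotations puts each Fourier mode
$$a(t)\,|p|^ke^{il\varphi}=a(t)\,z^{(k+l)/2}\,\bar z^{(k-l)/2}$$
in the complexification of $\mathcal W$. Suppose one of the two exponents is not a nonnegative integer. Applying $z\partial_{\bar z}$ or $\bar z\partial_z$ repeatedly then gives modes with the same $a$ and $k$ and arbitrarily large $|l|$.

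At a radial member, with $r=|x|$, such a mode has Euler–Lagrange expression
$$e^{il\varphi}\Big(A(r)-l^2\,a(\rho)\,|\nabla\rho|^{k-1}/r\Big).$$
Here $A$ does not depend on $l$, and $\varphi$ is the polar angle of $-x$. For $|l|\ge3$ this expression is quadratic only if it vanishes. Two different values of $l^2$ then give $a=0$. Only polynomial modes remain.

**Step 2: reduction to monomials.** The spaces of homogeneous polynomials of degrees $0,\dots,4$ are absolutely irreducible and pairwise nonisomorphic $SL_d(\mathbb R)$-modules. By the Burnside–Jacobson density theorem, linear combinations of group elements realize every degree-preserving linear map on their sum. Hence, if $a(t)$ is the coefficient of any monomial of degree $k$ in $\Phi$, then $a(t)p_1^k\in\mathcal W$.

For $k=0$, Lemma 2 shows that either $a$ is affine, or $g$ is classical and $a$ is a multiple of $\Phi_m$ plus an affine function. Terms with $k=1$ are null.

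For $k\ge2$, homogeneity lets us rescale $x$ and evaluate at $\rho=cg(s)$ for any $c>0$. Put $y(s)=a(cg)(cg')^{k-1}$. Then
$$E[a\,p_1^k]=-(k-1)\Big(k\,y\,x_1^{k-2}+\big(y'+y\,g''/g'\big)\,x_1^k\Big).\tag{12}$$

*Degrees three and four.* A quadratic of the form (12) must be a multiple of $x_1^{k-2}$. For $k=3$ this follows from parity, and for $k=4$ from vanishing to second order on $x_1=0$. Divide by $x_1^{k-2}$ and set $x_1=0$. This shows that $y$ is constant, and then that $yg''=0$. So $a\not\equiv0$ forces $g$ to be affine and $a$ to be constant.

*Degree two.* Setting $x_1=0$ shows that $y$ is affine. The remaining term must be a constant multiple of $x_1^2$. Hence $yg''/g'=c\,a(cg)g''$ is constant in $s$, and so is
$$y'-yg''/g'=c^2a'(cg)\,g'^2 .$$

- If $a$ is a nonzero constant, then $g$ is a polynomial of degree at most two.
- If $a$ is nonconstant, choose $c$ for which $a'(cg)g'^2\ne0$. The function $\partial_c(y/c)=a'(cg)gg'$ is affine. Dividing shows that $g/g'$ is affine, so $g$ is classical.

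Suppose $g$ is classical of index $m\ne2$. Then $g''$ is a nonzero multiple of $g^{3-2m}$, which forces $a\propto t^{2m-3}$. For $m=2$, the affinity of $y$ forces $a$ to be affine.

**Step 3: the two cases.** A polynomial generator of degree at most two with a double zero is classical of index $3/2$. Step 2 therefore gives (4) unless $g$ is such a polynomial with a simple zero.

In that remaining situation, up to null terms,
$$\Phi=a\rho^2+\rho\,p^\top Kp+\pi(p)$$
for a polynomial $\pi$. The first two terms are absent unless $g$ is affine. This is case 1 if $\pi$ is affine, and case 2 otherwise.

**Step 4: case 2 is not exact.** Finiteness of the energy on the family makes the coefficient of any null term $e(\rho)\cdot\nabla\rho$ integrable at $0$. That term then integrates to zero. We may thus assume that $\Phi$ is a polynomial.

Extend a member $\bar q$ polynomially to a neighborhood of its support $D$. For smooth $\eta$ supported near $\partial D$, consider $(\bar q+\varepsilon\eta)_+$, set to zero outside that neighborhood. Its moments of order at most two are $C^1$ in $\varepsilon$. Restore them by a smooth interior correction of size $O(\varepsilon)$.

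Since $E[\Phi](\bar q)$ is quadratic, the interior part of the first variation vanishes. The boundary moves outward with speed $\eta/|\nabla\bar q|$. Exactness therefore requires
$$\int_{\partial D}\frac{\eta}{|\nabla\bar q|}\,\big(\Phi-p\cdot\nabla_p\Phi\big)(0,\nabla\bar q)=0\qquad\text{for every }\eta.$$
Every $p\ne0$ is a boundary gradient of some member. Thus the polynomial $\Phi(0,\cdot)$ is homogeneous of degree one, and so it is linear. This contradicts case 2. ∎

### A.5 Proof of Theorem 4

Put $\epsilon=2/(d+1)$, and let $\omega_d$ be the volume of the unit ball. We use two facts about convex bodies (Schneider, 2014, §10.5):
$$\operatorname{as}(AK+x_0)=|\det A|^{1-\epsilon}\operatorname{as}(K),\qquad \operatorname{as}(K)\le d\,\omega_d\,(|K|/\omega_d)^{1-\epsilon}.$$
Balls attain equality in the second.

The conditions on $\theta$ read $\epsilon<\theta<(d\epsilon+2)/(d+2)$. The left inequality makes (5) integrable at the origin, and the right one gives it a finite second moment. Choose $\lambda>0$ so that the normalized density satisfies
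$$\lambda(1+r^2)=d(1-\epsilon)\,q(r)^{-\theta}\,r^{-d\epsilon},\qquad r=|x|.\tag{13}$$

Let $\rho$ have finite second moment and convex superlevel sets $K_t$, and write $|K_t|=\omega_dv_t$. A centered ball uniquely minimizes $\int_K|x|^2$ at fixed volume. Together with the layer-cake formula and the affine isoperimetric inequality, this gives
$$F_\theta(\rho)+\lambda\int(1+|x|^2)\rho\ \ge\ \omega_d\int_0^\infty\Big[\lambda v_t+\frac{\lambda d}{d+2}\,v_t^{1+2/d}-d\,t^{-\theta}v_t^{1-\epsilon}\Big]dt .$$
Equality requires almost every $K_t$ to be a centered ball.

The bracket is strictly convex in $v_t$. By (13), it is minimized at $v_t=r^d$, where $q(r)=t$. At this value, $t^{-\theta}v_t^{1-\epsilon}$ is a constant multiple of $(1+r^2)r^d$. That function is integrable in $t$, so $-\infty<F_\theta(q)<0$.

Therefore $q$ is the unique minimizer of the left side. The added term is constant on the mean–covariance fiber of $q$, so $q$ uniquely minimizes $F_\theta$ on that fiber.

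The transformation rule for affine surface area gives
$$F_\theta\big(|\det B|\,\rho(B(\cdot-x_0))\big)=|\det B|^{\epsilon-\theta}F_\theta(\rho).$$
This transfers unique minimality to every fiber and gives the stated value on the family.

Finally, small smooth perturbations supported in the regular set keep all level sets convex with positive curvature. On these level sets,
$$\nabla\rho^\top\operatorname{cof}(-\nabla^2\rho)\,\nabla\rho=\kappa\,|\nabla\rho|^{d+1}.$$
The coarea formula then gives the stated Lagrangian. ∎
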